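\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\nA}{\overline{A}}
\newcommand{\counteracts}{\leftrightsquigarrow}

\title{A Short Proof of the Characterisation of Restrained Revision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Booth and Meyer proved that restrained revision is characterised by their
version of the AGM postulates together with four postulates for iterated
revision, (C1), (C2), (P) and (D). Their proof finds a semantic counterpart for
each of the four, and then compares these with the definition of the operator
by a case analysis. We give a short proof of the same theorem under the same
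assumptions: a finitely generated propositional language, with consistent
inputs and knowledge bases. The definition of restrained revision is read as one
identity between sets of minimal worlds, which follows from the postulates by a
chain of three equalities and yields them in return. None of the four semantic
counterparts is needed. The same identity gives Booth and Meyer's two other
characterisations, and their observation that restrained revision is the most
conservative admissible operator.
\end{abstract}

\section{Introduction}

An agent that receives information more than once has to decide, after each
input, both what to believe and how to respond to the next input. The first
question is the subject of the {\em AGM} theory of \citet{AGM}. In the semantics
of \citet{Grove} and \citet{KM}, the agent ranks the possible worlds by
plausibility, and on learning $\alpha$ it believes whatever holds in the best
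$\alpha$-worlds. The second question, that of {\em iterated} revision, asks what
becomes of the ranking itself.

The postulates of \citet{DP} constrain the new ranking without determining it.
They allow both the natural revision of \citet{Boutilier} and the lexicographic
revision of \citet{Nayak}. \citet{BM} narrowed the field to the {\em admissible}
operators, using a postulate (P) which is due independently to \citet{JT}. Among
these they singled out {\em restrained revision}, which moves the best
$\alpha$-worlds to the bottom of the ranking and otherwise uses $\alpha$ only to
break ties. Their main theorem says that restrained revision is exactly
admissible revision with one more postulate, (D).

The original proof rests on five equivalences. Four of them match the postulates
(C1), (C2), (P) and (D) with conditions on pairs of worlds. Two of these are
quoted from Darwiche and Pearl, and two are Propositions 2 and 5 of Booth and
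Meyer. The fifth, their Lemma 1, matches the conjunction of those conditions
with the definition of the operator, by going through the possible positions of
two worlds. Later work has placed restrained revision in larger families
\citep{BC,CB} and expressed it through other representations and operators
\citep{Rott09,Liberatore}, but we know of no simpler proof of the theorem.

In this paper we prove the theorem, in its original finite setting, without any
of the five equivalences. The idea is to ask for the best worlds of an arbitrary
set $X$ after revision by $\alpha$. If $X$ contains a best $\alpha$-world, the
AGM postulates already give the answer. If it does not, then (P) and (D) say on
which {\em side}, $\alpha$ or $\lnot\alpha$, the answer lies, and (C1) and (C2)
say that within one side nothing has changed. So the new best worlds are the old
best worlds on that side, and this is just what it means to use $\alpha$ as a
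tie-breaker.

Section~\ref{Sec:background} recalls the postulates and the operator.
Section~\ref{Sec:proof} contains the whole proof, and Section~\ref{Sec:further}
draws some further consequences from it. Section~\ref{Sec:discussion} traces the
ingredients to their sources and concludes.

\subsection{Notation}

The conventions are those of \citet{BM}. The propositional language $L$ has
finitely many atoms, $V$ is its set of valuations (or worlds), and $[\alpha]$ is
the set of models of $\alpha$, and likewise for sets of sentences. Every subset
of $V$ is thus of the form $[\beta]$. We write $Cn$ for classical closure and
$K+\alpha$ for $Cn(K\cup\{\alpha\})$. Each epistemic state $\E$ has a consistent
and deductively closed knowledge base $B(\E)$. A revision operator $\ast$ takes
a state and a consistent sentence to a state, and associates to the left. One
set {\em meets} another if they intersect, and {\em misses} it otherwise.

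For a relation $R$ on $V$ let
$\min(X,R)=\{v\in X \mid v\mathrel{R}w \text{ for all } w\in X\}$. If $\preceq$
is a total preorder then $\min(X,\preceq)$ is non-empty whenever $X$ is, and
\begin{equation}
\label{restrict}
\min(X\cap Y,\preceq)=\min(X,\preceq)\cap Y
\quad\text{whenever $\min(X,\preceq)$ meets $Y$.}
\end{equation}
The inclusion from right to left is clear. For the other, pick $u$ in the
right-hand side. Any $v$ in the left-hand side has $v\preceq u$, and so is
minimal in $X$.

\section{Admissible and Restrained Operators}
\label{Sec:background}

Booth and Meyer give the name RAGM to the following form of the AGM postulates.
\begin{description}
\item[($\E\ast$1)] $B(\E\ast\alpha)=Cn(B(\E\ast\alpha))$
\item[($\E\ast$2)] $\alpha\in B(\E\ast\alpha)$
\item[($\E\ast$3)] $B(\E\ast\alpha)\subseteq B(\E)+\alpha$
\item[($\E\ast$4)] If $\lnot\alpha\notin B(\E)$ then
$B(\E)+\alpha\subseteq B(\E\ast\alpha)$
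\item[($\E\ast$5$'$)] If $\E=\F$, $\alpha\equiv\beta$ and $\gamma\equiv\delta$
then $B(\E\ast\alpha\ast\gamma)=B(\F\ast\beta\ast\delta)$
\item[($\E\ast$7)]
$B(\E\ast(\alpha\wedge\beta))\subseteq B(\E\ast\alpha)+\beta$
\item[($\E\ast$8)] If $\lnot\beta\notin B(\E\ast\alpha)$ then
$B(\E\ast\alpha)+\beta\subseteq B(\E\ast(\alpha\wedge\beta))$
\end{description}
By the standard representation of one-step revision \citep{KM,DP}, an operator
satisfying RAGM assigns to each state $\E$ a total preorder $\preceq_\E$ on $V$,
with strict part $\prec_\E$, such that for all consistent $\beta$
\begin{equation}
\label{represent}
[B(\E)]=\min(V,\preceq_\E)
\qquad\text{and}\qquad
[B(\E\ast\beta)]=\min([\beta],\preceq_\E).
\end{equation}
This is the only result we import. It is already presupposed by the definition
of restrained revision, which is phrased in terms of these preorders.

Sentences $\alpha$ and $\beta$ are said to {\em counteract} in $\E$, in symbols
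$\alpha\counteracts_\E\beta$, when both $\lnot\alpha\in B(\E\ast\beta)$ and
$\lnot\beta\in B(\E\ast\alpha)$. The four postulates for iteration are these.
\begin{description}
\item[(C1)] If $\beta\vDash\alpha$ then
$B(\E\ast\alpha\ast\beta)=B(\E\ast\beta)$
\item[(C2)] If $\beta\vDash\lnot\alpha$ then
$B(\E\ast\alpha\ast\beta)=B(\E\ast\beta)$
\item[(P)] If $\lnot\alpha\notin B(\E\ast\beta)$ then
$\alpha\in B(\E\ast\alpha\ast\beta)$
\item[(D)] If $\alpha\counteracts_\E\beta$ then
$\lnot\alpha\in B(\E\ast\alpha\ast\beta)$
\end{description}
According to (C1) and (C2), an input has no effect on the final beliefs if the
next input settles its truth value. (P) gives a condition under which the first
input survives the second, and (D) a condition under which it is rejected. An
operator satisfying RAGM, (C1), (C2) and (P) is called {\em admissible}.

By (\ref{represent}), the lowest level of $\preceq_{\E\ast\alpha}$ is
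$[B(\E\ast\alpha)]=\min([\alpha],\preceq_\E)$. The next condition determines the
rest of the ordering.

\begin{definition}[Booth and Meyer]
An operator is {\em restrained} iff it satisfies RAGM and
\begin{description}
\item[(RR)] For $v,w\notin[B(\E\ast\alpha)]$, $v\preceq_{\E\ast\alpha}w$ iff
$\begin{cases}
v\prec_\E w, \text{ or}\\
v\preceq_\E w \text{ and } (v\in[\alpha]\text{ or }w\in[\lnot\alpha]).
\end{cases}$
\end{description}
\end{definition}

\section{Characterising Restrained Revision}
\label{Sec:proof}

We begin by writing the postulates in terms of models. Fix an operator
satisfying RAGM, a state $\E$ and an input $\alpha$. Let $A=[\alpha]$,
$\nA=[\lnot\alpha]$ and $M=[B(\E\ast\alpha)]$. The letter $X$ ranges over the
non-empty subsets of $V$, and
\[
f(X)=\min(X,\preceq_\E),\qquad g(X)=\min(X,\preceq_{\E\ast\alpha})
\]
are the best worlds of $X$ before and after the revision. By (\ref{represent})
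we have $M=f(A)=g(V)$, and for $X=[\beta]$ the sets $f(X)$ and $g(X)$ are the
models of $B(\E\ast\beta)$ and $B(\E\ast\alpha\ast\beta)$. So for this $\E$ and
$\alpha$ the four postulates say, word for word, that for all $X$:
\begin{description}
\item[(C1)] If $X\subseteq A$ then $g(X)=f(X)$
\item[(C2)] If $X\subseteq\nA$ then $g(X)=f(X)$
\item[(P)] If $f(X)$ meets $A$ then $g(X)\subseteq A$
\item[(D)] If $f(X)$ misses $A$ and $X$ misses $M$ then $g(X)\subseteq\nA$
\end{description}
Let the {\em side} $S_X$ be $A$ if $f(X)$ meets $A$, and $\nA$ otherwise. Either
way, $f(X)$ meets $S_X$. The proof turns on the following identity, which
filters the old best worlds by their side.
\begin{description}
\item[(F)] If $X$ misses $M$ then $g(X)=f(X)\cap S_X$
\end{description}

\begin{theorem}[Booth and Meyer, 2006, Theorem 2]
\label{Thm:main}
An operator is restrained iff it satisfies RAGM, (C1), (C2), (P) and (D).
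\end{theorem}

\begin{proof}
Both conditions include RAGM, so it is enough to show, for each $\E$ and
$\alpha$, that the four postulates together are equivalent to (F), and that (F)
is equivalent to (RR).

For (C1), (C2), (P), (D)$\Rightarrow$(F), let $X$ miss $M$. Then
$g(X)\subseteq S_X$ by (P) and (D), and so
\[
g(X)=g(X\cap S_X)=f(X\cap S_X)=f(X)\cap S_X.
\]
The outer equalities are instances of (\ref{restrict}), and the middle one is
(C1) or (C2).

For (F)$\Rightarrow$(C1), (C2), (P), (D), suppose first that $X$ misses $M$.
Then (F) gives $g(X)\subseteq S_X$, which is (P) and (D). If $X$ lies within $A$
or within $\nA$ then that set is $S_X$, so (F) gives $g(X)=f(X)$, which is (C1)
and (C2). Suppose instead that $X$ meets $M$. Then (D) is vacuous, and so is
(C2), as $M\subseteq A$. Applying (\ref{restrict}) to $M=g(V)$ and to $M=f(A)$
we get
\begin{equation}
\label{meets}
g(X)=M\cap X=f(A\cap X),
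\end{equation}
which gives (C1) and (P).

For (F)$\Leftrightarrow$(RR), write $v\sqsubseteq w$ for the right-hand side of
(RR). It implies $v\preceq_\E w$, so $\min(X,\sqsubseteq)\subseteq f(X)$. Under
$\preceq_\E$, a world $v\in f(X)$ is tied with all of $f(X)$ and strictly below
the rest of $X$. Hence it belongs to $\min(X,\sqsubseteq)$ iff $v\in A$ or
$f(X)\subseteq\nA$. That is, $\min(X,\sqsubseteq)=f(X)\cap S_X$. So (F) says
that $\preceq_{\E\ast\alpha}$ and $\sqsubseteq$ have the same minima on subsets
of $V\setminus M$, while (RR) says that they agree on $V\setminus M$. These are
equivalent, because both relations are reflexive, and a reflexive relation $R$
is determined by its minima: $v\mathrel{R}w$ iff $v\in\min(\{v,w\},R)$.
\end{proof}

\section{Further Properties of Restrained Revision}
\label{Sec:further}

Equation (\ref{meets}) used only RAGM, and gives $g(X)$ when $X$ meets $M$. For
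a restrained operator (F) gives $g(X)$ in every other case. Several further
results of Booth and Meyer can be read off from these two formulas. We start
with their other characterisations, which involve the following postulates.
\begin{description}
\item[(T)] $B(\E\ast\alpha\ast\beta)=
\begin{cases}
B(\E\ast\beta) & \text{if }\alpha\counteracts_\E\beta\\
B(\E\ast(\alpha\wedge\beta)) & \text{otherwise}
\end{cases}$
\item[(C4)] If $\lnot\alpha\notin B(\E\ast\beta)$ then
$\lnot\alpha\notin B(\E\ast\alpha\ast\beta)$
\item[(U)] If $\lnot\alpha\notin B(\E\ast\alpha\ast\beta)$ then
$\alpha\in B(\E\ast\alpha\ast\beta)$
\end{description}
(T) obtains the beliefs held after two revisions from a single one. (C4) forbids
an input to bring about its own rejection, and (U) forbids the agent to be
undecided about its last input but one.

\begin{theorem}[Booth and Meyer, 2006, Proposition 10 and Theorem 3]
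For an operator satisfying RAGM the following are equivalent: (i) it is
restrained; (ii) it satisfies (T); (iii) it satisfies (C1), (C2), (C4), (U) and
(D).
\end{theorem}

\begin{proof}
For (i)$\Leftrightarrow$(ii), note that when $X$ meets $M$, (T) asks for
$g(X)=f(A\cap X)$, which holds by (\ref{meets}). When $X$ misses $M$, it asks
for $g(X)$ to be $f(X)$ if $f(X)$ misses $A$, and $f(A\cap X)$ otherwise. By
(\ref{restrict}) this is $f(X)\cap S_X$ in both cases. So (T) is equivalent to
(F), and hence to (RR).

For (i)$\Leftrightarrow$(iii) we use Theorem~\ref{Thm:main}. (C4) and (U)
together imply (P). Conversely, (P) implies (C4) since knowledge bases are
consistent. And (\ref{meets}) and (F) place every $g(X)$ within $A$ or within
$\nA$, which is (U).
\end{proof}

Next comes the claim that no admissible operator is more conservative. Say that
a revision {\em changes} the pair $(v,w)$ if exactly one of $v\preceq_\E w$ and
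$v\preceq_{\E\ast\alpha}w$ holds.

\begin{proposition}
For a given prior preorder and a given input, every pair changed by restrained
revision is changed by every admissible revision.
\end{proposition}

\begin{proof}
Let restrained revision change $(v,w)$, and put $X=\{v,w\}$. It suffices to show
that all admissible operators, which include the restrained ones, agree on
$g(X)$. If $X$ meets $M$ this follows from (\ref{meets}). Otherwise
$f(X)\cap S_X\neq f(X)$ by (F), so $f(X)$ meets both $A$ and $\nA$. Then (P)
forces $g(X)$ to consist of the one world in $X\cap A$.
\end{proof}

\section{Where the Ingredients Come From}
\label{Sec:discussion}

The results above are all due to Booth and Meyer, and each of our tools has a
history. Equation (\ref{restrict}) is the choice condition of \citet{Arrow}, and
the semantic content of ($\E\ast$7) and ($\E\ast$8). The treatment of revision
as choice is developed at length by \citet{Rott01}. The relation $\sqsubseteq$
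is the ``backwards'' revision of \citet{Papini}, whose connection with (RR) is
made in Section 5 of \citet{BM}. Lexicographic combination of criteria, and
choice by applying them one after another, are familiar in choice theory
\citep[see][]{HT}.

The closest precedent concerns the chain of three equalities. \citet{Lehmann}
uses such a chain to combine (C1) with another Darwiche-Pearl postulate, (C3).
Booth and Meyer use it twice in their Proposition 9, once to merge (C1) with (P)
and once to merge (C2) with (D). In their paper, however, it only converts one
list of postulates into another. The link between any of these lists and the
operator still passes through the five equivalences, and their proof that (T)
characterises restrained revision invokes the main theorem.

In conclusion, what the present proof adds is the observation that this
calculation, carried out once for the side $S_X$, already ends at the minima of
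the ordering in (RR). The four correspondence results and the case analysis
which joins them can therefore be dropped. It would be interesting to see
whether other rules for choosing the side give similarly short treatments of
operators lying between restrained and lexicographic revision.

\end{document}
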